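# The Bayesian Cost of Pure Exploration in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that learns a personalized policy must pay for each intervention it tries. Existing guarantees for cost-aware exploration bound the cost of Bayesian simple regret $\epsilon$ by a multiple of $\epsilon^{-2}$, and leave the minimum cost open. We determine this minimum as $\epsilon\to0$ for linear and generalized linear contextual bandits, with an arbitrary context distribution and no margin condition. One geometric integral gives the optimal trade-off between expected cost and regret, up to factors that are polynomial in the dimension and independent of the costs. A fixed sampling policy with a prior-free stopping rule attains it. The minimum cost always has order between $\epsilon^{-1/2}$ and $\epsilon^{-1}$, and Zipf-distributed contexts produce every exponent in between. We also compute exact leading constants at both ends, and show that no bounded number of batches attains the faster rate.

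## 1 Introduction

Contextual bandits model experiments whose purpose is to decide who should receive which intervention. When interventions differ in price, the size of an experiment is better measured in money than in samples. *Resource-efficient Pure Exploration for Contextual Bandits* (Anonymous, n.d.) posed the problem of minimizing this cost and proposed rules that maximize information per unit cost. Its Bayesian guarantee translates into a cost of $\widetilde O(c_{\max}\gamma d^2/\epsilon^2)$, where $d$ is the dimension and $\gamma$ is the ratio of the largest to the smallest cost. It left open whether savings can be guaranteed and whether planning over longer horizons matters.

Take its example of transportation assistance for court appearances. If clients fall into a few groups, a small study will usually settle the best intervention for each, and a large study is needed only near a tie. If clients vary continuously, someone is always near a tie, so every gain in precision improves the policy. A population with a long tail of rare groups fits neither description.

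We show that a single quantity covers all of these cases. Locating the parameter to within distance $r$ costs about $r^{-2}$. At each parameter there is a radius at which this cost balances the regret caused by the remaining uncertainty. The optimal expected cost is the prior mean of the inverse square of this radius.

Our contributions are the following.

- We characterize the optimal cost–regret trade-off and give an algorithm that attains it (Theorem 6.1). The comparison is with all learners, including the Bayes-optimal planner.
- We show that the possible cost exponents are exactly the interval $[1/2,1]$ (Corollary 6.2).
- We compute the coefficient of $\epsilon^{-1}$ in general, and the coefficient of $\epsilon^{-1/2}$ for finitely many contexts and actions (Theorem 6.3).
- We prove a lower bound for learners that have only a bounded number of opportunities to stop (Theorem 6.4).

## 2 Related Work

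**Pure exploration in contextual bandits.** Zanette et al. (2021) analyze static designs for linear rewards, Liu et al. (2026) treat logistic rewards, and Brunskill et al. (2026) allow the learner to select contexts. These guarantees are uniform in the parameter and scale as $\epsilon^{-2}$. Li et al. (2022) study instance-dependent PAC complexity. Heterogeneous costs appear in the non-contextual identification problems of Wu et al. (2025) and Li & Cheung (2026).

**Bayesian best-arm identification.** Komiyama et al. (2021) prove that the optimal Bayesian simple regret of a Bernoulli bandit after a fixed number $T$ of rounds is $\Theta(1/T)$. The preprint arXiv:2612.24843 (2026) studies expected sample size at a given error probability for finitely many arms, and names contextual problems as a next step. Its exponents come from the prior mass near ties. Our priors are regular, and our exponents come from the context distribution.

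**Sequential analysis.** Our two extreme rates are classical in special cases. At a price $\lambda$ per observation, deciding the sign of a normal mean under linear loss has Bayes risk of order $\lambda^{2/3}$ (Chernoff, 1961). Chick & Frazier (2012) and Adusumilli (2022) study related selection problems with sampling costs. Estimation under smooth loss has risk of order $\lambda^{1/2}$ (Bickel & Yahav, 1968), and Theorem 6.3(a) extends this type of formula to controlled experiments with nonsmooth losses. For a given information source, Ma & Tzamos (2023) obtain competitive posterior-based stopping rules through ski rental. Their result does not identify the optimal cost. We know of no earlier characterization covering the range between testing and estimation.

**Experimental design and harmonic analysis.** We use the design dualities of Elfving (1952) and Kiefer & Wolfowitz (1960). Our radius is modeled on the critical radius for Schrödinger operators (Shen, 1995). The polynomial dependence on $d$ rests on Stein's dimension-free maximal inequality (Stein & Strömberg, 1983).

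## 3 Setting

Contexts are drawn i.i.d. from a known distribution $\mu$. Actions lie in a compact metric space, for example a finite set. Action $a$ in context $s$ has cost $c(s,a)$ and index
$$z(s,a,\theta)=z_0(s,a)+\phi(s,a)^\top\theta .$$
The functions $c,z_0,\phi$ are known, bounded, measurable in $s$ and continuous in $a$, and $\inf c>0$. The reward $y$ has density $\exp(zy-A(z))$ with respect to a fixed measure, where $A$ is finite on $\mathbb R$. Its mean is $g(z)=A'(z)$, and $g'>0$. This covers the Gaussian linear and logistic models.

The parameter lies in a bounded open convex set $\Theta\subset\mathbb R^d$. Its prior density $p$ is continuous and positive on $\bar\Theta$. Let $0<g_-\le g'\le g_+$ on an interval containing all indices with $\theta\in\bar\Theta$.

A policy $\pi$ has value $V_\pi(\theta)=\mathbb E_s\,g(z(s,\pi(s),\theta))$. Let $\pi_\theta$ be a greedy policy for $\theta$, let $V^\star(\theta)=V_{\pi_\theta}(\theta)$, and let $\ell(\theta,\pi)=V^\star(\theta)-V_\pi(\theta)$.

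Before each round, a possibly randomized learner decides whether to stop. If it continues, it sees a context, acts, pays, and observes a reward. On stopping it returns a policy. Write $\mathrm{Reg}(\theta)$ for its expected loss $\ell$ and $\mathrm{Cost}(\theta)$ for its expected total cost. We study
$$C^\star(\epsilon)=\inf\Big\{\int \mathrm{Cost}\;p:\ \int \mathrm{Reg}\;p\le\epsilon\Big\},\qquad L(\lambda)=\inf\int(\mathrm{Reg}+\lambda\,\mathrm{Cost})\,p ,$$
with infima over all learners. Since learners can be mixed, $C^\star$ is convex, and
$$C^\star(\epsilon)=\sup_{\lambda>0}\,(L(\lambda)-\epsilon)/\lambda. \tag{1}$$

Put $v_s(\theta)=\max_a z(s,a,\theta)$ and $U=\mathbb E_s v_s$. The function $U$ is convex and Lipschitz on $\mathbb R^d$, so its distributional Laplacian $\nu$ is a nonnegative measure. Each policy gives an affine minorant $U_\pi(\theta)=\mathbb E_s z(s,\pi(s),\theta)$, and on $\bar\Theta$,
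$$g_-(U-U_\pi)\le \ell(\cdot,\pi)\le g_+(U-U_\pi). \tag{2}$$

A *design* $\pi$ is a randomized policy used for sampling. Set
$$c(\pi)=\mathbb E_\pi c,\qquad G_\pi=\frac{\mathbb E_\pi[\phi\phi^\top]}{c(\pi)},\qquad M_\pi(\theta)=\frac{\mathbb E_\pi[g'(z)\phi\phi^\top]}{c(\pi)} .$$
Mixing designs shows that $\{G_\pi\}$ and $\{M_\pi(\theta)\}$ are convex sets. The decision to continue is independent of the next context. Hence, whenever $\mathrm{Cost}(\theta)<\infty$, the learner has an average design $\bar\pi$ such that, for all bounded $f$,
$$\mathbb E_\theta\sum_t f(s_t,a_t)=\mathrm{Cost}(\theta)\,\mathbb E_{\bar\pi}f/c(\bar\pi). \tag{3}$$

We make three standing assumptions.

1. Some $G_\pi$ is nonsingular.
2. $\nu(\Theta)>0$. Otherwise one policy is optimal throughout $\Theta$.
3. $\nu(\partial\Theta)=0$. This is automatic if there are finitely many actions and $\Theta$ is a ball in dimension $d\ge2$.

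**Notation.** Balls $B(x,r)$ are closed, and $|E|$ is Lebesgue measure. We write $\Delta_vU(b)=U(b+v)+U(b-v)-2U(b)$. The symbols $\lesssim,\gtrsim$ hide a factor bounded by a universal polynomial in $d$, $g_+$, $1/g_-$ and $\max p/\min p$. The symbols $O,\Omega,\asymp,o$ may depend on the whole instance.

## 4 Algorithms

### 4.1 A Static Cost-Aware Design

Let $G^\star$ maximize the determinant over the closure of $\{G_\pi\}$. First-order optimality gives $\operatorname{tr}((G^\star)^{-1}G_\pi)\le d$ for all $\pi$. Fix a design $\pi_0$ with $G_{\pi_0}\succeq G^\star/2$. From now on we use linear coordinates in which
$$G_{\pi_0}=I,\qquad\text{so that}\qquad \operatorname{tr}G_\pi\le2d\quad\text{for all }\pi. \tag{4}$$
The costs thus determine how distances between parameters are measured.

This design optimizes a ratio of expectations, which differs from optimizing a ratio in each context. For example, take $d=1$, $\gamma>3$ and two equally likely contexts. In the first, every action has $(\phi,c)=(0,\gamma)$. In the second, the choices are $(1,\gamma)$ and $(\sqrt{2/\gamma},1)$. The planner of Anonymous (n.d.) maximizes $\phi^2/c$ and gets $G_\pi=2/(\gamma(\gamma+1))$. Ignoring costs gives $G_\pi=1/(2\gamma)$, which is $(\gamma+1)/4$ times larger.

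### 4.2 Resource-Aware Stopping

Define
$$\omega(x,r)=\max\{U(y)-U(y')-\xi^\top(y-y'):\ y,y'\in B(x,r),\ \xi\in\partial U(y')\}.$$
By (2), $g_+\omega(x,r)$ bounds the regret of confusing two parameters of $\bar\Theta$ in $B(x,r)$. At price $\lambda$, define the *critical radius* and its cost by
$$\rho_\lambda(x)=\inf\{r>0:\ \omega(x,r)>\lambda/r^2\},\qquad N(\lambda)=\int_\Theta\rho_\lambda^{-2}\,p .$$
Since $\omega(x,r)=O(r)$, we have $\rho_\lambda=\Omega(\lambda^{1/3})$ uniformly.

> **Algorithm 1** (input: price $\lambda$). For $j=0,1,2,\dots$:
>
> 1. Set $r=r_j=2^{-j}$ and play $\pi_0$ for $\lceil r^{-2}/c(\pi_0)\rceil$ fresh rounds.
> 2. Let $\hat\theta$ maximize the likelihood of these rounds over $\bar\Theta$.
> 3. If $\omega(\hat\theta,kr)\le\lambda k^7/r^2$ for all real $k\ge1$, stop and return $\pi_{\hat\theta}$.

The case $k=1$ compares the remaining regret with the amount spent. The cases $k>1$ guard against an expensive mistake just outside the confidence region.

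## 5 Examples

### 5.1 Finite instances

With finitely many contexts and actions, $U$ is piecewise affine. Its set $\mathcal T\subset\mathbb R^d$ of nondifferentiability points lies in finitely many *tie hyperplanes*, on each of which two actions of one context have equal index. We have $\rho_\lambda(x)\ge\max\{\operatorname{dist}(x,\mathcal T),\Omega(\lambda^{1/3})\}$. Integrating gives $N(\lambda)=O(\lambda^{-1/3})$.

### 5.2 Long-tailed populations

Let $\Theta=(0,1)$ and $1<\alpha<3$. The contexts are the dyadic rationals in $(0,1)$, and one with reduced denominator $2^l$ has probability proportional to $2^{-\alpha l}$. Thus the $i$th most common context has probability $\asymp i^{-\alpha}$. Treatment has index $\theta-s$ and control has index $0$. The link and the costs are arbitrary, and the rescaling (4) affects only constants.

Here $U''=\mu$, so
$$\tfrac r2\,\mu([x-\tfrac r2,x+\tfrac r2])\le\omega(x,r)\le2r\,\mu([x-r,x+r]).$$
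Put $r_*=\lambda^{1/(3+\alpha)}$. The left side is $\Omega(r^{1+\alpha})$ for $x\in\Theta$ and $r\le1$, so $\rho_\lambda=O(r_*)$.

An interval of length $2r$ has mass $O(r^\alpha)$ after its heaviest atom is removed. When $r/r_*$ is small, $\rho_\lambda(x)<r$ therefore requires an atom of mass $\Omega(\lambda/r^3)$ within distance $r$ of $x$. There are $O((r^3/\lambda)^{1/\alpha})$ such atoms, so $|\{\rho_\lambda<r\}|=O((r/r_*)^{1+3/\alpha})$. As $1+3/\alpha>2$, we obtain
$$N(\lambda)\asymp r_*^{-2}=\lambda^{-2/(3+\alpha)}.$$

## 6 Theoretical Guarantees

Our main result says that the curve $\lambda\mapsto(\lambda N(\lambda),N(\lambda))$ traces the optimal trade-off between regret and cost. All proofs are in Appendix B.

**Theorem 6.1 (Optimal cost).** *There is a factor $\kappa$, bounded by a universal polynomial in $d$, $g_+$, $1/g_-$ and $\max p/\min p$, such that the following hold for all sufficiently small $\lambda$.*

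1. *Algorithm 1 has Bayesian simple regret at most $\kappa\lambda N(\lambda)$ and expected cost at most $\kappa N(\lambda)$.*
2. *Every learner with Bayesian simple regret at most $\lambda N(\lambda)/\kappa$ has expected cost at least $N(\lambda)/\kappa$.*
3. *$\lambda N(\lambda)/\kappa\le L(\lambda)\le\kappa\lambda N(\lambda)$.*

The factor $\kappa$ does not involve the cost ratio, the number of actions or the context distribution. How small $\lambda$ must be does depend on the instance.

**Corollary 6.2 (Possible exponents).** *For every instance, $C^\star(\epsilon)=\Omega(\epsilon^{-1/2})$ and $C^\star(\epsilon)=O(\epsilon^{-1})$. Finite instances have $C^\star(\epsilon)\asymp\epsilon^{-1/2}$. The instances of Section 5.2 have $C^\star(\epsilon)\asymp\epsilon^{-2/(1+\alpha)}$.*

We next give exact constants. For $H\succeq0$, let
$$\Psi(\theta,H)=\inf_\pi\operatorname{tr}\big(HM_\pi(\theta)^{-1}\big),$$
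where $\pi$ ranges over nonsingular designs. Let $H(\theta)$ be the density of the absolutely continuous part of the matrix-valued measure $\mathbb E_s[g'(v_s)D^2v_s]$. For linear rewards, this is the almost everywhere Hessian of $V^\star$.

In a finite instance, let $\mathcal T^\circ$ consist of the points of $\mathcal T\cap\Theta$ on exactly one tie hyperplane. At such a point, let $\mathbf n$ be the unit normal, let $J>0$ be the jump of the normal derivative of $V^\star$, and put $\sigma^2=\Psi(\cdot,\mathbf n\mathbf n^\top)$.

In Chernoff's problem, one observes a standard Brownian motion with drift $h$ until a bounded, possibly randomized stopping time $\tau$, and then guesses the sign of $h$. Set
$$\chi_K=\inf\int_{-K}^K\big(|h|\,\mathbb P_h(\text{wrong guess})+\mathbb E_h\tau\big)\,dh,\qquad\chi=\lim_{K\to\infty}\chi_K .$$

**Theorem 6.3 (Exact constants).**

*(a) For every instance,*
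$$\lim_{\epsilon\to0}\epsilon\,C^\star(\epsilon)=\frac12\Big(\int_\Theta\sqrt{\Psi(\theta,H(\theta))}\;p(\theta)\,d\theta\Big)^2 .$$

*(b) We have $0<\chi<\infty$, and for every finite instance, with $dS$ denoting surface measure,*
$$\lim_{\epsilon\to0}\sqrt\epsilon\,C^\star(\epsilon)=2\Big(\frac\chi3\int_{\mathcal T^\circ}J^{1/3}\sigma^{4/3}\,p\,dS\Big)^{3/2}.$$

By (a), the cost has order $\epsilon^{-1}$ exactly when $\nu$ has a nonzero absolutely continuous part on $\Theta$. Uniformly distributed contexts in the model of Section 5.2 give an example.

Part (b) also applies without contexts. For unit-variance Gaussian arms with means $\theta_i$ and costs $c_i$, its integral equals
$$\sum_{i<j}(\sqrt{c_i}+\sqrt{c_j})^{4/3}\int_{\{\theta_i=\theta_j=\max_l\theta_l\}}p\;d\theta_{-j}.$$

Finally, a *$k$-batch learner* runs at most $k$ batches and fixes the length of each when it starts. It may choose its actions adaptively within a batch.

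**Theorem 6.4 (Limited stopping).** *For every instance and fixed $k$, a $k$-batch learner with Bayesian simple regret at most $\epsilon$ has expected cost $\Omega\big(\epsilon^{-1/(2-2^{1-k})}\big)$ as $\epsilon\to0$.*

In particular, any experiment of predetermined length costs $\Omega(1/\epsilon)$, however its actions are planned. On a finite instance this is of the order of the square of the optimal cost.

## 7 Discussion and Conclusion

These results answer the question about longer horizons in the regime of small regret. Adapting or planning the actions improves the trade-off by at most the factor $\kappa^2$ in each coordinate, however unequal the costs are. Adapting the length of the experiment can change the exponent.

Our analysis fixes the instance and lets $\epsilon\to0$. It assumes that $\mu$ is known, and we have optimized neither the degree of $\kappa$ nor the computation in the stopping test. Exact constants for the intermediate exponents remain open, as does the additional cost of learning $\mu$.

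## References

K. Adusumilli. How to sample and when to stop sampling: the generalized Wald problem and minimax policies. arXiv:2210.15841, 2022.

Anonymous. Resource-efficient pure exploration for contextual bandits. Manuscript under review, n.d.

arXiv:2612.24843. The shape of sample complexity in Bayesian best-arm identification. 2026.

P. Bickel and J. Yahav. Asymptotically optimal Bayes and minimax procedures in sequential estimation. *Ann. Math. Statist.*, 1968.

E. Brunskill, I. Karmarkar, and Z. Li. Active learning for stochastic contextual linear bandits. arXiv:2605.24803, 2026.

H. Chernoff. Sequential tests for the mean of a normal distribution. *Fourth Berkeley Symposium*, 1961.

S. Chick and P. Frazier. Sequential sampling with economics of selection procedures. *Management Science*, 2012.

G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.

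R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

J. Komiyama, K. Ariu, M. Kato, and C. Qin. Rate-optimal Bayesian simple regret in best arm identification. arXiv:2111.09885, 2021.

Z. Li and W. C. Cheung. Learning with a budget: identifying the best arm with resource constraints. arXiv:2602.24146, 2026.

Z. Li, L. Ratliff, H. Nassif, K. Jamieson, and L. Jain. Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*, 2022.

S. Liu, A. Bakhtiari, A. Ayoub, B. Hao, and C. Szepesvári. Learning what to recommend: minimax optimal simple regret in logistic bandits. arXiv:2601.21167, 2026.

M. Ma and C. Tzamos. Buying information for stochastic optimization. *ICML*, 2023.

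Z. Shen. $L^p$ estimates for Schrödinger operators with certain potentials. *Ann. Inst. Fourier*, 1995.

E. Stein and J.-O. Strömberg. Behavior of maximal functions in $\mathbb R^n$ for large $n$. *Ark. Mat.*, 1983.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

D. Wu, C. Shi, R. Zhou, and C. Shen. Cost-aware optimal pairwise pure exploration. arXiv:2503.07877, 2025.

A. Zanette, K. Dong, J. Lee, and E. Brunskill. Design of experiments for stochastic contextual linear bandits. *NeurIPS*, 2021.

## A Estimation Details

**Lemma A.1.** *Play a nonsingular design $\pi$ for $n=\lceil r^{-2}/c(\pi)\rceil$ rounds, and let $\hat\theta$ maximize the likelihood over $\bar\Theta$. As $r\to0$, we have $\mathbb E_\theta|\hat\theta-\theta|^8=O(r^8)$ uniformly on $\bar\Theta$. For $\pi=\pi_0$ and small $r$, this moment is $\lesssim r^8$. If $\theta_r\to\theta\in\Theta$, then $(\hat\theta-\theta_r)/r$ converges in law under $\theta_r$ to $\mathcal N(0,M_\pi(\theta)^{-1})$.*

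*Proof.* Let $\Gamma=\sum_t\phi_t\phi_t^\top$, and let $S=\sum_t\phi_t(y_t-g(z_t))$ be the score at the true parameter. The log-likelihood has Hessian $\preceq-g_-\Gamma$ on $\bar\Theta$. First-order optimality therefore gives $g_-\lambda_{\min}(\Gamma)|\hat\theta-\theta|\le|S|$.

By Hoeffding's inequality, $\Gamma\succeq r^{-2}G_\pi/2$ outside an event of exponentially small probability. That event is negligible because $\Theta$ is bounded. Rosenthal's inequality gives $\mathbb E|S|^8\lesssim(r^{-2}\operatorname{tr}G_\pi)^4+O(n)$, which proves both moment bounds. The last claim follows from the Lindeberg theorem for $S$ and a Taylor expansion of the score equation, which holds with probability tending to one. ∎

## B Proofs of Theoretical Results

### B.1 From Two-Point Inequalities to Integrals

Write $\rho=\rho_\lambda$ and $\bar\nu(x,r)=\nu(B(x,r))/|B(x,r)|$.

**Lemma B.1.** *We have $\omega(x,r)\le72d\,r^2\,\bar\nu(x,6dr)$. Consequently, for measurable $E$,*
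$$\int_E\omega(x,r)\,dx\le72d\,r^2\,\nu\big(\bar E+B(0,6dr)\big).$$

*Proof.* Let $y,y',\xi$ attain $w=\omega(x,r)$, and take $\zeta\in\partial U(y)$. Then $w\le(\zeta-\xi)^\top(y-y')$, so $|\zeta-\xi|\ge w/(2r)$. The supporting planes at $y$ and $y'$ both lie within $w$ of $U$ at $x$. Evaluating one at $x+v$ and the other at $x-v$ gives
$$\Delta_vU(x)\ge|(\zeta-\xi)^\top v|-2w .$$

Let $u$ be uniform on the unit sphere and $m(t)=\mathbb E\,U(x+tu)-U(x)$. Since $\mathbb E|u_1|\ge1/d$, we get $2m(6dr)\ge w$. The function $m$ is convex with $m(0)=0$. By the divergence theorem its right derivative is $t\bar\nu(x,t)/d$. Hence $m(t)\le t^2\bar\nu(x,t)/d$, proving the first claim. The second follows from Fubini's theorem. ∎

Define
$$D(x)=\sup_{R>\rho(x)}\Big(\frac{\omega(x,R)}{\lambda R^7}\Big)^{2/9}.$$
Then $\rho^{-2}\le D=O(\lambda^{-2/3})$. Because $\omega(x,\cdot)$ is nondecreasing and $\omega(x,R)\le\lambda/R^2$ for $R<\rho(x)$,
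$$D(x)\le r^{-2}\iff\omega(x,kr)\le\lambda k^7/r^2\ \text{ for all }k\ge1. \tag{5}$$
Thus $D$ is the expenditure that the stopping test demands. It can be much larger than $\rho^{-2}$ at individual points. The next lemma controls its integral, and will give both sides of Theorem 6.1.

**Lemma B.2.** *Suppose a measurable $f\ge0$ satisfies*
$$f(b+v)+f(b-v)\ge\min\{\Delta_vU(b),\ \lambda/|v|^2\}\qquad\text{whenever }b\pm v\in\Theta,\ v\neq0. \tag{6}$$
*Then for small $\lambda$, uniformly in $f$,*
$$\int_\Theta f=\Omega(\lambda^{2/3})\qquad\text{and}\qquad\lambda\int_\Theta D\lesssim\int_\Theta f .$$

*Proof.* For a unit vector $u$, write $\nu_u$ for the measure $\partial_u^2U$. For a ball $B$,
$$\int_B\Delta_{lu}U(b)\,db=\int_{-l}^l(l-|t|)\,\nu_u(B+tu)\,dt. \tag{7}$$
Choose a coordinate vector $u$ and a ball $B\subset\Theta$ whose interior has positive $\nu_u$-mass. If $l$ is a small multiple of $\lambda^{1/3}$, then $\Delta_{lu}U\le\lambda/l^2$ because $U$ is Lipschitz. Integrating (6) over $B$ proves the first claim.

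For the second claim, fix $x\in\Theta$. Choose $R>\rho(x)$ at which $\omega(x,R)/R^7$ is at least half its supremum, and put $w=\omega(x,R)$. Then
$$w>\lambda/R^2,\qquad\omega(x,kR)\le2k^7w\quad(k\ge1).$$

*Interior points.* Suppose $8dR<\operatorname{dist}(x,\partial\Theta)$. Set $l=(\lambda R/w)^{1/3}<R$ and $B_i=B(x,(6d+i)R)$ for $i=0,1,2$. The volumes of these balls are within a factor $e^{1/3}$ of each other.

By Lemma B.1, some coordinate vector $u$ has $\nu_u(B_0)\gtrsim|B_0|w/R^2$. By (7),
$$\frac1{|B_1|}\int_{B_1}\Delta_{lu}U\gtrsim\frac{l^2w}{R^2}=\frac lR\cdot\frac\lambda{l^2}.$$
For $b\in B_1$, convexity and the choice of $R$ give
$$\Delta_{lu}U(b)\le\frac lR\,\Delta_{Ru}U(b)\le\frac{2l}R\,\omega(x,8dR)\lesssim\frac{lw}R=\frac\lambda{l^2}.$$
It follows from (6) that
$$f(b+lu)^{3/4}+f(b-lu)^{3/4}\gtrsim(\lambda/l^2)^{-1/4}\,\Delta_{lu}U(b).$$
Average over $b\in B_1$, noting that $b\pm lu\in B_2\subset\Theta$. With $\mathsf M$ the centered maximal operator over Euclidean balls, we obtain
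$$\big(\mathsf M[1_\Theta f^{3/4}](x)\big)^{4/3}\gtrsim\Big(\frac lR\Big)^{4/3}\frac\lambda{l^2}=\lambda\Big(\frac w{\lambda R^7}\Big)^{2/9}\gtrsim\lambda D(x).$$
The operator $\mathsf M$ is bounded on $L^{4/3}(\mathbb R^d)$ by a constant independent of $d$ (Stein & Strömberg, 1983). Interior points therefore contribute $\lesssim\int_\Theta f$ to $\lambda\int_\Theta D$.

*Remaining points.* Those with $R>1$ have $D(x)=O(\lambda^{-2/9})$. For the others, round $R$ up to a power of two, which costs a constant factor. The points assigned to a dyadic $R$ lie in the layer $E_R=\{x\in\Theta:\operatorname{dist}(x,\partial\Theta)\le8dR\}$, of volume $O(R)$.

Let $\eta(R)$ be the $\nu$-mass of the closed $14dR$-neighborhood of $\partial\Theta$. Hölder's inequality and Lemma B.1 give
$$\int_{E_R}\Big(\frac{\omega(x,R)}{\lambda R^7}\Big)^{2/9}dx=O\big(\lambda^{-2/9}R^{-1/3}\eta(R)^{2/9}\big).$$
We have $R=\Omega(\lambda^{1/3})$, and $\eta(R)\to\nu(\partial\Theta)=0$ as $R\to0$. The sum over dyadic $R$ is thus $o(\lambda^{-1/3})$. The remaining points contribute $o(\lambda^{2/3})$ to $\lambda\int_\Theta D$, which the first claim absorbs. ∎

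### B.2 Optimal Cost

*Proof of Theorem 6.1.* We show that the risk of Algorithm 1, the optimal risk and $\lambda N(\lambda)$ are all comparable to $\lambda\int Dp$.

*The critical radius.* Let $x=b+v$. If $\rho(x)\le2|v|$, then $4\lambda\rho(x)^{-2}\ge\lambda/|v|^2$. Otherwise $\Delta_vU(b)\le2\omega(x,2|v|)\le2\lambda\rho(x)^{-2}$. So $f=4\lambda\rho^{-2}$ satisfies (6), and Lemma B.2 yields
$$N(\lambda)\le\int Dp\lesssim N(\lambda),\qquad N(\lambda)=\Omega(\lambda^{-1/3}). \tag{8}$$

*Lower bound.* Take any learner and $\theta_\pm=b\pm v\in\Theta$. By the chain rule, (3) and (4), the KL divergence from the transcript law under $\theta_+$ to that under $\theta_-$ is at most $4dg_+|v|^2\,\mathrm{Cost}(\theta_+)$. Thus either $\mathrm{Cost}(\theta_+)\ge1/(8dg_+|v|^2)$, or the two laws are within total variation $1/2$.

By (2), every policy has $\ell(\theta_+,\pi)+\ell(\theta_-,\pi)\ge g_-\Delta_vU(b)$. In the second case we therefore have $\mathrm{Reg}(\theta_+)+\mathrm{Reg}(\theta_-)\ge g_-\Delta_vU(b)/2$. Hence
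$$f=\max\{8dg_+,2/g_-\}\,(\mathrm{Reg}+\lambda\,\mathrm{Cost})$$
satisfies (6). Lemma B.2 and (8) give $L(\lambda)\gtrsim\lambda N(\lambda)$.

*Upper bound.* Fix $\theta$, and let $q_j$ be the probability that Algorithm 1 reaches stage $j$. If it stops there, its test ensures
$$\ell(\theta,\pi_{\hat\theta})\le g_+\lambda r_j^{-2}\max\{1,|\hat\theta-\theta|/r_j\}^7 .$$
The data of stage $j$ are independent of reaching it. Lemma A.1 gives
$$\mathrm{Reg}(\theta)+\lambda\,\mathrm{Cost}(\theta)\lesssim\lambda\sum_jq_jr_j^{-2}+O(\lambda), \tag{9}$$
where $O(\lambda)$ covers the finitely many stages before that lemma applies.

Write $r=r_j$ and $D(\theta)=(2mr)^{-2}$. Suppose $m\ge1$ and $|\hat\theta-\theta|\le mr$. Applying (5) at $\theta$ with radius $2mr$ gives, for all $k\ge1$,
$$\omega(\hat\theta,kr)\le\omega(\theta,2mkr)\le\lambda k^7/(2mr)^2\le\lambda k^7/r^2 ,$$
so the algorithm stops. By Markov's inequality, after the initial stages,
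$$q_{j+1}\lesssim\min\{1,(r_j^2D(\theta))^4\}. \tag{10}$$
The right side of (9) is therefore $\lesssim\lambda D(\theta)+O(\lambda)$. Integrating and using (8) proves parts 1 and 3. Part 2 follows from the lower bound on $L$, after doubling $\kappa$. ∎

*Proof of Corollary 6.2.* For $r\le1$, Markov's inequality and Lemma B.1 give
$$|\{x\in\Theta:\rho(x)<r\}|\le\frac{r^2}\lambda\int_\Theta\omega(x,r)\,dx=O(r^4/\lambda).$$
Hence $N(\lambda)=O(\lambda^{-1/2})$. Combine this, (8) and Section 5 with Theorem 6.1 and (1). ∎

### B.3 The Coefficient of $\epsilon^{-1}$

**Lemma B.3.** *Almost every $x\in\Theta$ has the following properties.*

1. *As $e\to0$, $\ell(x,\pi_{x+e})=\frac12e^\top H(x)e+o(|e|^2)$.*
2. *Fix a cube $Q=[-K,K]^d$. For each policy $\pi$ and small $r$, there is $\hat h\in Q$ such that*
$$r^{-2}\ell(x+rh,\pi)\ge\tfrac12(h-\hat h)^\top H(x)(h-\hat h)-o(1)$$
*as $r\to0$, uniformly in $\pi$ and $h\in Q$.*

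*Proof.* For $x_0\in\Theta$, define the convex function $U^0=\mathbb E_s[g'(v_s(x_0))v_s]$, and define its affine minorants $U^0_\pi$ with the same weights. Take $B(x_0,\eta)\subset\Theta$. Given $\pi$, form $\pi'$ by using $\pi_{x_0}(s)$ whenever the index of $\pi(s)$ at $x_0$ is below $v_s(x_0)-2\eta\sup|\phi|$. This can only improve $\pi$ on the ball, and it leaves $\pi_y$ unchanged for $y$ in the ball. All indices now involved are within $O(\eta)$ of $v_s(x_0)$, so on the ball
$$\ell(\cdot,\pi)\ge\ell(\cdot,\pi')=(1+O(\eta))(U^0-U^0_{\pi'}).$$

Alexandrov's theorem says that, at almost every point, a convex function has a second-order expansion and its subgradients have the corresponding first-order expansion. The Hessian is the absolutely continuous density of the distributional Hessian (Villani, 2009, Theorem 14.25). Apply it to $U^0$ for all rational $x_0$ simultaneously. Its Hessian at almost every $x\in B(x_0,\eta)$ lies between $(1\pm O(\eta))H(x)$ in the semidefinite order.

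Property 1 follows up to a factor $1+O(\eta)$. For property 2, the nonnegative function $r^{-2}(U^0-U^0_{\pi'})(x+rh)$ is uniformly within $o(1)$ of a convex quadratic in $h$ with this Hessian. Let $\hat h$ minimize that quadratic on $Q$. First-order optimality gives the inequality up to an error $O(\eta)$. Finally let $x_0\to x$ and $\eta\to0$. ∎

*Proof of Theorem 6.3(a).* By (1), it suffices to show that $\lambda^{-1/2}L(\lambda)\to\int\sqrt{2\Psi}\,p$, where $\Psi=\Psi(\theta,H(\theta))$. Put $r=\lambda^{1/4}$.

*Lower bound.* Truncation changes a finite Bayes risk by arbitrarily little, so we may assume that each learner has a bounded number of rounds. Fix $x$ as in Lemma B.3. Let $\theta=x+rh$, where $h$ has density proportional to $\prod_i\cos^2(\pi h_i/2K)$ on $Q$. The Fisher information of this density is $\preceq\delta M_{\pi_0}(x)$ with $\delta=O(K^{-2})$.

Let $t=r^2\,\mathbb E_h\mathrm{Cost}(x+rh)$. By (3), the mean Fisher information of the transcript about $h$ is $\preceq(1+o(1))\,tM_{\bar\pi}(x)$ for some design $\bar\pi$. The van Trees inequality bounds the mean squared error matrix of any estimator below by the inverse of the sum of these two information matrices (Gill & Levit, 1995). Apply it to $\hat h$ and use convexity of $\{M_\pi(x)\}$:
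$$\lambda^{-1/2}\,\mathbb E_h(\mathrm{Reg}+\lambda\,\mathrm{Cost})(x+rh)\ge\frac{(1-o(1))\Psi}{2(t+\delta)}+t-o(1)\ge\sqrt{2\Psi}-\delta-o(1).$$
Integrate against $p(x)$ over a compact subset of $\Theta$, using Fatou's lemma, translation invariance and uniform continuity of $p$. Then let $K\to\infty$ and exhaust $\Theta$.

*Upper bound.* For a nonsingular design $\pi$ and $t>0$, consider playing $\pi$ for $\lceil tr^{-2}/c(\pi)\rceil$ rounds and returning $\pi_{\hat\theta}$. By Lemmas A.1 and B.3, its risk divided by $\lambda^{1/2}$ converges almost everywhere to
$$f_{\pi,t}(\theta)=\frac{\operatorname{tr}(H(\theta)M_\pi(\theta)^{-1})}{2t}+t .$$
Splitting $|\hat\theta-\theta|/r$ into dyadic ranges and using Lemma B.1 also gives
$$r^{-2}\mathrm{Reg}(\theta)\le C_{\pi,t}\sum_{k\ge0:\ 2^kr\le2\operatorname{diam}\Theta}2^{-6k}\,\bar\nu(\theta,6d2^kr). \tag{11}$$

The functions $f_{\pi,t}$ are integrable and have pointwise infimum $\sqrt{2\Psi}$. Countably many pairs give the same infimum, since the maps $M_\pi(\cdot)^{-1}$ lie in a separable space of continuous functions. Fix $\delta>0$. By monotone convergence and approximation of measurable sets by boxes, there are finitely many pairs $(\pi_i,t_i)$ and a partition of $\bar\Theta$ into sets $Q_i$ with Lebesgue-null boundaries such that
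$$\sum_i\int_{Q_i}f_{\pi_i,t_i}\,p\le\int\sqrt{2\Psi}\,p+\delta .$$
Let $\nu^\perp$ be the singular part of $\nu$. For $\eta>0$, choose a finite union $Z$ of open boxes with $|Z|\le\eta$ and $\nu^\perp(\bar\Theta\setminus Z)\le\eta$.

The learner obtains a pilot estimate from $\lceil\lambda^{-1/4}\rceil$ rounds of $\pi_0$, at negligible cost. If the estimate is in $Q_i\setminus Z$, it uses $(\pi_i,t_i)$ on fresh data. If it is in $Z$, it uses $(\pi_0,\eta^{-1/2})$.

The second branch contributes $O(\sqrt\eta)$ to the limiting normalized risk. Its cost contributes $\eta^{-1/2}O(|Z|)$, and its regret contributes $O(\sqrt\eta)$ by integrating (11) for $(\pi_0,1)$ at radius $\eta^{1/4}r$.

In the first branch, the absolutely continuous part of $\nu$ gives a uniformly integrable term in (11), so reverse Fatou applies to the regret truncated at that term. The probability of selecting pair $i$ tends to zero uniformly outside any neighborhood of $Q_i\setminus Z$. The singular term therefore contributes at most $C_\delta\,\nu^\perp(\bar\Theta\setminus Z)$ in the limit. Altogether,
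$$\limsup_{\lambda\to0}\lambda^{-1/2}L(\lambda)\le\int\sqrt{2\Psi}\,p+\delta+C_\delta\eta+O(\sqrt\eta).$$
Let $\eta\to0$ and then $\delta\to0$. ∎

### B.4 The Coefficient of $\epsilon^{-1/2}$

*Proof of Theorem 6.3(b).* By (1), it suffices to show that
$$\lambda^{-2/3}L(\lambda)\to\chi\int_{\mathcal T^\circ}J^{1/3}\sigma^{4/3}p\,dS. \tag{12}$$
Both $J$ and $\sigma$ are bounded above and away from zero. At $x\in\mathcal T^\circ$, put $r=(\lambda\sigma^2/J)^{1/3}$.

*Lower bound.* The minimax theorem gives Elfving's identity
$$\sigma^{-2}=\sup_\pi\min_{u^\top\mathbf n=1}u^\top M_\pi(x)u=\min_{u^\top\mathbf n=1}\sup_\pi u^\top M_\pi(x)u .$$
Let $u$ attain the last minimum. We claim that any family of learners satisfies
$$\liminf_{\lambda\to0}\frac1{Jr}\int_{-K}^K(\mathrm{Reg}+\lambda\,\mathrm{Cost})(x+rhu)\,dh\ge\chi_K. \tag{13}$$
We may assume that the left side is bounded along the sequence considered. Truncating at $Tr^{-2}$ rounds and then returning $\pi_x$ adds $O(K/T)$ to it. So it suffices to treat learners with at most $Tr^{-2}$ rounds, for fixed $T$.

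Actions in the returned policy that are suboptimal at $x$ can be replaced by optimal ones. The slope of its value in direction $u$ then lies between the two one-sided slopes of $V^\star$, which differ by $J$. Its loss is thus $Jr|h|\,\mathbb P(\text{wrong guess})+O(r^2)$ for a randomized guess of the sign of $h$.

With indices $z_t$ evaluated at $x$, define
$$S=r\sum_t(u^\top\phi_t)(y_t-g(z_t)),\qquad W=r^2\sum_tg'(z_t)(u^\top\phi_t)^2 .$$
Then $W$ is bounded by a constant $\bar W$. For bounded $h$, the log-likelihood ratio of $h$ against $0$ is $hS-h^2W/2+O(r)$, with a deterministic error bound. By (3), $\lambda\,\mathrm{Cost}(x+rhu)\ge Jr\,\mathbb E_hW$. The expression in (13) is therefore at least $\mathbb E_0F(S,W)-o(1)$, where
$$F(s,t)=\min_\pm\int_{-K}^K\big(|h|1\{\pm h<0\}+t\big)e^{hs-h^2t/2}\,dh .$$

Skorokhod's embedding realizes a centered variable $X$ as a Brownian increment over a randomized stopping time with mean $\mathbb EX^2$ and second moment $O(\mathbb EX^4)$ (Hall & Heyde, 1980, Appendix I). Apply it under $h=0$ to each increment of $S$, conditionally on the past and on the current context and action. This gives $S=\mathsf B_\tau$ for a Brownian motion $\mathsf B$, with $\mathbb E(\tau-W)^2=O(r^2)$.

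The function $F(s,\cdot)$ is Lipschitz with constant $O(e^{K|s|})$, and the likelihood expansion bounds $\mathbb E_0e^{2K|S|}$. Also $\tau'=\min\{\tau,\bar W+1\}$ equals $\tau$ with probability tending to one. By Cauchy–Schwarz and then Girsanov's theorem,
$$\mathbb E_0F(S,W)\ge\mathbb E_0F(\mathsf B_{\tau'},\tau')-o(1)\ge\chi_K-o(1).$$
This proves (13).

The argument used only $u^\top\mathbf n=1$ and $\sup_\pi u^\top M_\pi(x)u\le\sigma^{-2}$. We can thus keep $u$ fixed on a small patch of $\mathcal T^\circ$, with an arbitrarily small loss in $\sigma$. The map $(x,t)\mapsto x+tu$ has unit Jacobian, and $Jr^2=\lambda^{2/3}J^{1/3}\sigma^{4/3}$. Integrate (13) over disjoint compact patches using Fatou's lemma, exhaust $\mathcal T^\circ$, and let $K\to\infty$. This gives the lower bound in (12). Since $L(\lambda)=O(\lambda^{2/3})$, it also gives $\chi<\infty$.

*Upper bound.* Fix $1\ll K\ll K'$. There is a Brownian rule with risk at most $\chi+O(1/K')$ on $[-K',K']$ and horizon $O(K'^2)$, because truncating a near-optimal rule at time $K'^2$ adds $O(1/K')$. Round its stopping time up to a fine grid. Brownian bridges do not depend on the drift, so the rule can be randomized to use only the grid values. By Lusin's theorem, its stopping and guessing probabilities can be taken continuous in these values, with arbitrarily small extra risk.

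In a first phase, run Algorithm 1 through the stage with $r_j\in(K\lambda^{1/3},2K\lambda^{1/3}]$. If it has not stopped, let $\tilde\theta$ be its last estimate and $\tilde x$ a nearest point of $\mathcal T$. If $\tilde x\notin\mathcal T^\circ$, return $\pi_{\tilde\theta}$.

Otherwise choose a design $\pi$ with $\tilde\sigma^2:=\mathbf n^\top M_\pi(\tilde x)^{-1}\mathbf n\le\sigma^2(\tilde x)+1/K'$. By continuity, the design can be piecewise constant in $\tilde x$, on finitely many pieces with null relative boundaries. Put $\tilde r=(\lambda\tilde\sigma^2/J(\tilde x))^{1/3}$. For each grid step of length $\delta$, play $\pi$ for $\lceil\tilde\sigma^2\delta/(\tilde r^2c(\pi))\rceil$ fresh rounds, and feed the increment $\delta\,\mathbf n^\top(\hat\theta-\tilde x)/\tilde r$ to the Brownian rule. Return the optimal policy on the side that it guesses.

Write $\operatorname{dist}(\theta,\mathcal T)=y\lambda^{1/3}$. Since $\omega(\theta,R)$ vanishes below this distance and is always $O(R)$, we have $D(\theta)=O(\lambda^{-2/3}y^{-4/3})$. We bound three contributions to the Bayes risk divided by $\lambda^{2/3}$.

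- *First phase.* By (9) and (10), it contributes $O\big(\int_0^\infty\min\{y^{-4/3},K^{-2}\}\,dy\big)+o(1)=O(K^{-1/2})+o(1)$.

- *Second phase, far from ties.* By (10), this phase is reached with probability $O(K^8y^{-16/3})$. Its loss plus $\lambda$ times its cost is $O(\lambda^{1/3}(K'^2+y)+|\tilde\theta-\theta|)$. Fix $c_0>0$ with $c_0\lambda^{1/3}\le r$ throughout $\mathcal T^\circ$. By Hölder's inequality, the region $y>c_0K'$ contributes $O\big(K^8\int_{c_0K'}^\infty(K'^2+y)y^{-14/3}dy\big)=O(K^8K'^{-5/3})$.

- *Second phase, near ties.* For $y\le c_0K'$, the risk divided by $\lambda^{1/3}$ is bounded. The compact set $(\mathcal T\cap\bar\Theta)\setminus\mathcal T^\circ$ has zero surface measure, because $\nu(\partial\Theta)=0$. Up to volume $o(\lambda^{1/3})$, the region is therefore covered by the points $\theta=x+\tilde r(x)h\mathbf n$ with $x\in\mathcal T^\circ$ and $|h|\le K'$. For almost every fixed $(x,h)$, the point $\tilde x$ tends to $x$ in probability along the same hyperplane. By Lemma A.1, the increments converge to those of Brownian motion with drift $h$. By reverse Fatou, this region contributes at most $(\chi+O(1/K'))\int J^{1/3}\tilde\sigma^{4/3}p\,dS+o(1)$.

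Let $\lambda\to0$, then $K'\to\infty$, then $K\to\infty$. This proves (12). Finally, $\chi>0$ because $L(\lambda)=\Omega(\lambda^{2/3})$. ∎

### B.5 Limited Stopping

*Proof of Theorem 6.4.* Let $C$ be the learner's expected cost under the prior. Since $\nu(\Theta)>0$, there is a positive-measure family of parallel segments in $\Theta$, of a common length, on whose middle halves the slope of $U$ increases by a fixed positive amount. By Markov's inequality, one of them has $\int\mathrm{Reg}\,dt=O(\epsilon)$ and $\int\mathrm{Cost}\,dt=O(C)$.

For each slope $y$ crossed in its middle half, let $t_y$ be a crossing point. If $U_\pi$ has slope $m$ along the segment, integrating $U'-m$ and using $U\ge U_\pi$ gives
$$(U-U_\pi)(t)\ge\int|t-t_y|\,1\{(m-y)(t-t_y)\le0\}\,dy .$$
So for some $y$, comparing $m$ with $y$ gives a guess of the sign of $t-t_y$ with
$$\int|t-t_y|\,\mathbb P_t(\text{wrong guess})\,dt=O(\epsilon). \tag{14}$$
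Shift so that $t_y=0$. The laws of the first $n$ rounds under $t$ and $0$ are within total variation $O(|t|\sqrt n)$.

Let $T_i$ be the number of rounds in the first $i$ batches, with $T_0=0$. Put $n_0=1$ and $n_i=\Lambda(C+1)\sqrt{n_{i-1}}$ for a large constant $\Lambda$. The event $\{T_{i-1}\le n_{i-1},\ T_i>n_i\}$ is determined by the first $n_{i-1}$ rounds and the learner's randomization. If it had $\mathbb P_0$-probability at least $1/(4k)$, it would have probability at least $1/(8k)$ on an interval of length $\Omega(n_{i-1}^{-1/2})$. This would force $\int\mathrm{Cost}\,dt=\Omega(\Lambda(C+1))$, which is impossible for large $\Lambda$.

Hence $\mathbb P_0(T_k\le n_k)\ge3/4$, and one of the two guesses is made within $n_k$ rounds with $\mathbb P_0$-probability at least $3/8$. It is still made with probability at least $1/4$ on an interval of length $\Omega(n_k^{-1/2})$ on which it is wrong. By (14), $\epsilon=\Omega(1/n_k)$. Since $n_k=(\Lambda(C+1))^{2-2^{1-k}}$, the theorem follows. ∎
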